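# A Short Proof of the Fritz John Conditions for Nonsmooth Continuous-Time Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the integral Fritz John and Karush-Kuhn-Tucker conditions stated by Batista dos Santos, Brandão, Osuna-Gómez and Rojas-Medar for continuous-time multiobjective problems with Lipschitz data and pointwise inequality constraints. The Karush-Kuhn-Tucker conditions require their constraint qualification. The proof uses Fatou's lemma, finite-dimensional separation and one measurable selection. It also bypasses a false lemma in the original argument.

*Key words:* Continuous-time programming, weak efficiency, Clarke gradient, multiplier rules.

## 1 Introduction

This note concerns the problem

$$
\left.\begin{aligned}
&\text{Minimize} && \phi(x)=\Big(\int_0^T f_1(t,x(t))\,dt,\ \dots,\ \int_0^T f_p(t,x(t))\,dt\Big)\\
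&\text{subject to} && g_i(t,x(t))\le 0\ \text{ a.e. in }[0,T],\quad i\in I,\qquad x\in X,
\end{aligned}\right\}\quad\text{(VCNP)}
$$

where $X$ is an open subset of $L^n_\infty[0,T]$ and $I=\{1,\dots,m\}$. The components of $\phi$ are written $\phi_j$, $j\in J=\{1,\dots,p\}$.

Continuous-time programming goes back to Bellman [3]. Multiplier rules for Lipschitz data were stated in [4] for one objective, and by Batista dos Santos, Brandão, Osuna-Gómez and Rojas-Medar [2] for several. The main result of the latter paper, [2, Theorem 3.3], is a Fritz John rule in integral form with essentially bounded multipliers. Its proof applies Zalmai's Gordan theorem in function space [17] to a problem with one constraint, and then integrates support functions. The case of $m$ constraints is recovered through the generalized gradient of a maximum and a measurable selection.

Arutyunov, Zhukovskiy and Marinković [1] later pointed out that Zalmai's theorem is incorrect (see also [10]). In fact the intermediate result [2, Lemma 3.4] is itself false, as Remark 1 below shows. The later approaches that I know of need more hypotheses. Jović [10] works with differentiable data, and Jović and Marinković [11] with convex data and a regularity condition. For one objective and smooth data, [12] uses a uniform implicit function theorem under a rank condition, while [13, 14] pass through asymptotic conditions derived from Ekeland's principle and a maximum principle. I know of no earlier valid proof of [2, Theorem 3.3] in its stated generality.

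Our purpose is to prove that theorem, and its Karush-Kuhn-Tucker companion [2, Theorem 3.6], directly and with no added hypothesis. We switch a variation off at the instants where it would violate a constraint. This leads to a Fritz John rule at almost every instant, for all the constraints at once. A change of weight then gives the integral rule with bounded multipliers. No theorem of the alternative in function space, integration theorem for multifunctions, or calculus rule for generalized gradients is needed.

The individual devices are classical. Variations supported on measurable sets are routine in optimal control, and the weights of the objectives are found by the argument of Fan, Glicksberg and Hoffman [7]. Lemma 3.2 is a variant of a bounded-density result of Csiszár and Matúš [6], proved by the separation argument familiar from one-period arbitrage theory [8, Chapter 1].

Section 2 gives the hypotheses and the textbook facts that we use. Section 3 contains the proof. Section 4, on which the proof does not depend, records a converse under invexity.

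## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for the open unit ball of $\mathbb R^n$, and $1_E$ for the indicator function of a set $E$. Measurable means Lebesgue measurable.

**Separation, Selection and Integration.** The first result is [15, Theorem 11.3 and Corollary 11.4.2]. The second is [16, Theorem 14.36 and Corollary 14.6].

**Theorem 2.1** *Let $C_1,C_2\subset\mathbb R^d$ be nonempty, convex and disjoint. There is $v$ such that $\langle v,y_1\rangle\le\langle v,y_2\rangle$ for all $y_1\in C_1$ and $y_2\in C_2$, with strict inequality for at least one pair. If both sets are compact, $v$ can be chosen so that the inequality is strict for every pair.*

**Theorem 2.2** *Consider countably many conditions $c_l(t,z)\le0$ or $c_l(t,z)=0$, where each $c_l$ is measurable in $t\in[0,T]$ and continuous in $z\in\mathbb R^d$. If they have a common solution $z$ for a.e. $t$, then some measurable function $z(t)$ satisfies them a.e.*

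For a multifunction $\Gamma$ with values in $\mathbb R^n$, the relation $0\in\int_0^T\Gamma(t)\,dt$ means that some integrable function $\gamma$, with $\gamma(t)\in\Gamma(t)$ a.e., has integral zero.

**Generalized Gradients and Derivatives.** As in [2], for every $x\in X$ the functions $f_j(t,x(t))$ are assumed integrable and the functions $g_i(t,x(t))$ measurable. Let $\mathbb F$ be the feasible set and fix $\bar x\in\mathbb F$. Our Lipschitz hypothesis is the following.

**(H)** There are $r>0$ and an integrable function $k$ such that, for a.e. $t$, all the functions $f_j(t,\cdot)$ and $g_i(t,\cdot)$ are Lipschitz with constant $k(t)$ on $\bar x(t)+rB$.

The assumptions of [2] give (H) with $k$ constant. There the data are defined on $[0,T]\times V$, with $V$ open and convex, and are locally Lipschitz on $V$ uniformly in $t$. Since they are defined along every element of the open set $X$, the essential range of $\bar x$ is a compact subset of $V$. A finite covering of it yields $r$ and $k$.

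Denote the Clarke derivative of $f_j(t,\cdot)$ at $\bar x(t)$ by

$$
F_j(t,v)=f_j^0(t,\bar x(t);v)=\limsup_{y\to\bar x(t),\ s\downarrow0}\frac{f_j(t,y+sv)-f_j(t,y)}{s},
$$

and its generalized gradient by

$$
\partial_xf_j(t,\bar x(t))=\{\zeta\in\mathbb R^n:\ \langle\zeta,v\rangle\le F_j(t,v)\ \text{ for all }v\in\mathbb R^n\}. \tag{1}
$$

By [5, Propositions 2.1.1 and 2.1.2], the function $F_j(t,\cdot)$ is sublinear and Lipschitz with constant $k(t)$, the set (1) is nonempty, compact and convex, and

$$
F_j(t,v)=\max\{\langle\zeta,v\rangle:\ \zeta\in\partial_xf_j(t,\bar x(t))\}. \tag{2}
$$

By continuity, it suffices to take $v$ rational in (1), and to take $s$ and $y-\bar x(t)$ rational in the upper limit. Hence $F_j$ is measurable in $t$, and $F_j(t,h(t))$ is integrable for every $h\in L_\infty^n[0,T]$. The same statements hold for $G_i(t,v)=g_i^0(t,\bar x(t);v)$ and $\partial_xg_i(t,\bar x(t))$.

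## 3 Necessary Conditions

The point $\bar x$ is a *weak efficient solution* if no $x\in\mathbb F$ satisfies $\phi_j(x)<\phi_j(\bar x)$ for all $j\in J$. It is a *local* weak efficient solution if some $L_\infty$-neighbourhood of $\bar x$ contains no such $x$.

Let $I(t)=\{i\in I: g_i(t,\bar x(t))=0\}$. Let $\mathcal H$ be the set of all $h\in L^n_\infty[0,T]$ such that, for a.e. $t$,

$$
h(t)=0\qquad\text{or}\qquad G_i(t,h(t))<0\ \text{ for all } i\in I(t).
$$

By sublinearity, $\mathcal H$ is a convex cone containing $0$. We begin with a geometric condition.

**Theorem 3.1** *Let $\bar x$ be a local weak efficient solution of (VCNP) satisfying (H). Then no $h\in\mathcal H$ satisfies $\int_0^TF_j(t,h(t))\,dt<0$ for all $j\in J$.*

**PROOF.** Given $h\in\mathcal H$ and a small $s>0$, put

$$
x_s(t)=\begin{cases}\bar x(t)+sh(t)&\text{if } g_i(t,\bar x(t)+sh(t))\le0\text{ for all }i\in I,\\ \bar x(t)&\text{otherwise.}\end{cases}
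$$

This function is measurable, satisfies the constraints, and has $\|x_s-\bar x\|_\infty\le s\|h\|_\infty$. Thus $x_s\in\mathbb F$ for small $s$.

For a.e. $t$, the first case applies for all $s$ below a positive threshold depending on $t$. This is clear if $h(t)=0$. Otherwise the active constraints become negative because $G_i(t,h(t))<0$, and the others stay negative by continuity.

The quotients $[f_j(t,x_s(t))-f_j(t,\bar x(t))]/s$ are bounded in absolute value by $k(t)|h(t)|$. Fatou's lemma therefore gives

$$
\limsup_{s\downarrow0}\frac{\phi_j(x_s)-\phi_j(\bar x)}{s}\le\int_0^TF_j(t,h(t))\,dt,\qquad j\in J.
$$

If all the right-hand sides were negative, $x_s$ would improve every objective for all small $s$, a contradiction. ∎

The next lemma is what makes the multipliers bounded. It replaces the weight $1/a$, which may be unbounded, by a bounded one.

**Lemma 3.2** *Let $w:[0,T]\to\mathbb R^n$ be integrable, and let $a$ be measurable with $0<a\le1$ a.e. There is $\rho\in L_\infty[0,T]$, $\rho\ge0$, such that $\int_0^T\rho\,a\,w\,dt=\int_0^Tw\,dt$.*

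**PROOF.** Suppose that $b=\int_0^T w\,dt$ lies outside the convex cone

$$
K=\Big\{\int_0^T\rho\,a\,w\,dt:\ \rho\in L_\infty[0,T],\ \rho\ge0\Big\}\subset\mathbb R^n.
$$

Apply Theorem 2.1 to $K$ and $\{b\}$. Since $K$ is a cone, the resulting $v$ satisfies $\langle v,y\rangle\le0\le\langle v,b\rangle$ for all $y\in K$. Taking for $\rho$ the indicator of $\{t:\langle v,w(t)\rangle>0\}$ shows that $\langle v,w\rangle\le0$ a.e. The integral of this function is $\langle v,b\rangle\ge0$, so it vanishes a.e. Then $\langle v,y\rangle=0=\langle v,b\rangle$ for all $y\in K$, contrary to the strict inequality in Theorem 2.1. ∎

We can now prove the main theorem, [2, Theorem 3.3].

**Theorem 3.3** *(Fritz John) Let $\bar x$ be a local weak efficient solution of (VCNP) satisfying (H). There are $\bar\mu\in\mathbb R^p$ and $\bar\lambda\in L^m_\infty[0,T]$ such that*

$$
0\in\int_0^T\Big\{\sum_{j\in J}\bar\mu_j\,\partial_xf_j(t,\bar x(t))+\sum_{i\in I}\bar\lambda_i(t)\,\partial_xg_i(t,\bar x(t))\Big\}dt, \tag{3}
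$$

$$
\bar\mu\ge0,\qquad\bar\lambda(t)\ge0\ \text{ a.e.}, \tag{4}
$$

$$
(\bar\mu,\bar\lambda)\ne0\ \text{ in }\mathbb R^p\times L^m_\infty[0,T], \tag{5}
$$

$$
\bar\lambda_i(t)\,g_i(t,\bar x(t))=0\ \text{ a.e.},\quad i\in I. \tag{6}
$$

We first obtain a rule at almost every instant.

**Lemma 3.4** *Under the same hypotheses, there are a nonzero $\mu\in\mathbb R^p$, $\mu\ge0$, measurable functions $\alpha_0,\dots,\alpha_m\ge0$ with sum $1$, and measurable selections $\zeta_j(t)\in\partial_xf_j(t,\bar x(t))$ and $\xi_i(t)\in\partial_xg_i(t,\bar x(t))$ such that, a.e.,*

$$
\alpha_0(t)\sum_{j\in J}\mu_j\zeta_j(t)+\sum_{i\in I}\alpha_i(t)\xi_i(t)=0,\qquad \alpha_i(t)\,g_i(t,\bar x(t))=0\quad(i\in I). \tag{7}
$$

**PROOF.** The set

$$
C=\Big\{y\in\mathbb R^p:\ \text{there is }h\in\mathcal H\text{ with } y_j\ge\int_0^TF_j(t,h(t))\,dt\text{ for all }j\Big\}
$$

is convex and contains $0$. By Theorem 3.1 it misses the open negative orthant. So there is $\mu\neq0$ with $\langle\mu,u\rangle\le\langle\mu,y\rangle$ for all $u$ in that orthant and all $y\in C$. Taking $y=0$ gives $\mu\ge0$. Letting $u\to0$ and writing $F=\sum_j\mu_jF_j$, we get

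$$
\int_0^TF(t,h(t))\,dt\ge0\qquad\text{for all }h\in\mathcal H. \tag{8}
$$

For $v\in\mathbb Q^n$, let $E_v$ be the measurable set of those $t$ at which

$$
F(t,v)<0\qquad\text{and}\qquad G_i(t,v)<0\ \text{ for all }i\in I(t). \tag{9}
$$

Since $v1_{E_v}\in\mathcal H$, inequality (8) shows that $E_v$ is null. Thus, for a.e. $t$, system (9) has no rational solution $v$. Its solution set is open, so it has no solution at all.

For such $t$, the origin lies in the convex hull of the union of the compact sets

$$
\sum_{j\in J}\mu_j\,\partial_xf_j(t,\bar x(t))\qquad\text{and}\qquad\partial_xg_i(t,\bar x(t)),\quad i\in I(t).
$$

Otherwise Theorem 2.1 would give $v$ with $\langle v,\cdot\rangle<0$ on this compact hull, and $v$ would solve (9) by (2). Each of the sets is convex, so the origin is a convex combination of one point from each. This gives (7) at the instant $t$, with $\alpha_i=0$ and any $\xi_i\in\partial_xg_i(t,\bar x(t))$ for $i\notin I(t)$.

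The requirements on $z=(\alpha,\zeta,\xi)$ are $\alpha\ge0$, $\sum_{i=0}^m\alpha_i=1$, the equations (7), and the inequalities $\langle\zeta_j,v\rangle\le F_j(t,v)$ and $\langle\xi_i,v\rangle\le G_i(t,v)$ for $v\in\mathbb Q^n$. They are countably many, measurable in $t$ and continuous in $z$. Theorem 2.2 supplies a measurable solution. ∎

**PROOF OF THEOREM 3.3.** Take the objects given by Lemma 3.4. The selections are bounded by $k$, hence integrable. Put $w=\sum_j\mu_j\zeta_j$ and $Z=\{t:\alpha_0(t)=0\}$.

If $Z$ has positive measure, take $\bar\mu=0$ and $\bar\lambda_i=1_Z\,\alpha_i$. Then $\sum_i\bar\lambda_i\xi_i=0$ a.e. by (7), and $\sum_i\bar\lambda_i=1$ on $Z$.

If $Z$ is null, apply Lemma 3.2 to $w$ and $a=\alpha_0$, and take $\bar\mu=\mu\neq0$ and $\bar\lambda_i=\rho\,\alpha_i$. By (7),

$$
\int_0^T\Big(w+\sum_{i\in I}\bar\lambda_i\xi_i\Big)dt=\int_0^T(w-\rho\,\alpha_0w)\,dt=0 .
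$$

In both cases (3) and (5) hold. Each $\bar\lambda_i$ is $\alpha_i$ times a bounded nonnegative function, so $\bar\lambda\in L^m_\infty[0,T]$, and (4) and (6) hold too. ∎

**Remark 1.** The proof in [2] passes through its Lemma 3.4. For $m=1$, that lemma asserts that some $\bar\mu$ and some bounded $\bar\lambda$ satisfy (4)–(6) and

$$
\int_0^T\Big\{\sum_{j\in J}\bar\mu_jF_j(t,h(t))+\bar\lambda(t)G_1(t,h(t))\Big\}dt\ge0\qquad\text{for all }h\in L_\infty^n[0,T]. \tag{10}
$$

This fails even for linear data. Take $T=n=p=m=1$, $X=L_\infty[0,1]$, $f_1(t,x)=x$ and $g_1(t,x)=-tx$. Then $\bar x=0$ is optimal, and (10) forces $t\bar\lambda(t)=\bar\mu$ a.e. As $\bar\lambda$ is bounded, $\bar\mu=0$ and $\bar\lambda=0$. The same example refutes the Lagrangean form $0\in\partial_xL$ proposed in the remark after [2, Theorem 3.3]. The theorem itself holds here with $\bar\mu=1$ and $\bar\lambda\equiv2$.

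**Remark 2.** Condition (5) is the requirement in [2] that the multipliers not be identically zero. One cannot require $(\bar\mu,\bar\lambda(t))\ne0$ at almost every $t$. To see this, let $T=2$, $n=p=m=1$ and $X=L_\infty[0,2]$. Put $(f_1,g_1)=(x,x^2)$ for $t\le1$ and $(f_1,g_1)=(0,-1)$ for $t>1$. At the solution $\bar x=0$, condition (3) forces $\bar\mu=0$, and (6) forces $\bar\lambda=0$ a.e. on $(1,2]$.

To ensure $\bar\mu\ne0$ we use the constraint qualification of [2], which in our notation reads:

$$
\text{there is }h\in L_\infty^n[0,T]\text{ such that, for a.e. }t,\quad G_i(t,h(t))<0\ \text{ for all }i\in I(t). \tag{11}
$$

The next result is [2, Theorem 3.6].

**Theorem 3.5** *(Karush-Kuhn-Tucker) Let $\bar x$ be a local weak efficient solution of (VCNP) satisfying (H) and (11). Then the conclusion of Theorem 3.3 holds with $\bar\mu\ne0$.*

**PROOF.** For a.e. $t\in Z$, the numbers $\alpha_i(t)$, $i\in I(t)$, have sum $1$. At such an instant, (7) and (11) would give

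$$
0=\sum_{i\in I(t)}\alpha_i(t)\langle\xi_i(t),h(t)\rangle\le\sum_{i\in I(t)}\alpha_i(t)\,G_i(t,h(t))<0 .
$$

Hence $Z$ is null, and the second case in the proof of Theorem 3.3 applies. ∎

## 4 Sufficient Conditions

The sufficiency theorems of [2] assume an inequality of the form (10), which by Remark 1 is not necessary for optimality. Hanson's invexity argument [9] applies equally well to the necessary condition (7).

**Theorem 4.1** *Let $\bar x\in\mathbb F$ satisfy (H) and (11). Assume that the data are invex at $\bar x$ with a common kernel, in the sense that for each $x\in\mathbb F$ there is $\eta:[0,T]\to\mathbb R^n$ such that, a.e. and for all $j$ and $i$,*

$$
f_j(t,x(t))-f_j(t,\bar x(t))\ge F_j(t,\eta(t)),\qquad g_i(t,x(t))-g_i(t,\bar x(t))\ge G_i(t,\eta(t)).
$$

*Then $\bar x$ is a weak efficient solution if and only if the conclusion of Lemma 3.4 holds.*

**PROOF.** Necessity is Lemma 3.4. Conversely, (7) and (11) give $\alpha_0>0$ a.e., as in the proof of Theorem 3.5. For $x\in\mathbb F$, invexity and (7) give, a.e.,

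$$
\alpha_0\sum_{j\in J}\mu_j\big[f_j(t,x(t))-f_j(t,\bar x(t))\big]\ge-\sum_{i\in I}\alpha_i\langle\xi_i,\eta\rangle\ge-\sum_{i\in I}\alpha_i\,g_i(t,x(t))\ge0 .
$$

Dividing by $\alpha_0$ and integrating, we obtain $\sum_j\mu_j[\phi_j(x)-\phi_j(\bar x)]\ge0$. Since $\mu\ge0$ and $\mu\ne0$, the differences cannot all be negative. ∎
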